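# Convergence implies $O(\epsilon^{-2})$ complexity for fixed-parameter splitting methods on compact manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

On nonconvex problems, the Alternating Direction Method of Multipliers (ADMM) with fixed parameters is usually analysed through a Lyapunov function, which gives an $O(\epsilon^{-2})$ iteration bound. We prove a converse. We minimize sums of functions with Lipschitz gradients over compact submanifolds. We consider all methods that take one projection, and one gradient or proximal step per function, in each iteration, with constant scalar coefficients and any finite memory. The problem class ranges over all dimensions and all compact submanifolds, with strict curvature bounds. Under three algebraic conditions on the coefficients, the following are equivalent: (i) every trajectory is bounded and its residual becomes arbitrarily small; (ii) a Lyapunov function can be built from the Lagrangian and finitely many steps; (iii) the squared steps and residuals obey a summability bound that gives $O(\epsilon^{-2})$ complexity, even under small clipped perturbations. Hence no method of this class converges at an intermediate rate. We also give consequences for short Riemannian gradient steps and for nonsmooth terms.

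*Key words:* Riemannian manifold; ADMM; Inertial strategy; Converse Lyapunov theorem; $\epsilon$-stationary solution.

## 1 Introduction

Many models in statistics and machine learning have the form

$$\min\ \mathcal A(x)+\mathcal B(\mathcal C(x))\quad\text{s.t. } x\in\mathbb M, \tag{1}$$

where $\mathbb M$ is a compact embedded submanifold, $\mathcal A$ and $\mathcal C$ are smooth, and $\mathcal B$ is convex. The splitting methods SOC [2] and MADMM [3] were proposed without convergence guarantees. Smoothing or increasing penalties later gave the bounds $O(\epsilon^{-4})$ [4] and $O(\epsilon^{-3})$ [5,6].

Analyses with fixed parameters use additional structure, such as a smooth block [7,8], normal compatibility [9] or subtransversality [10]. Wang, Shao, Xi and Liu [1] study an inertial Riemannian gradient ADMM under the implicit Lipschitz subgradient property of [11]. Their analysis has three features. Its Lyapunov function is a Lagrangian plus squared increments, its iteration bound is $O(\epsilon^{-2})$, and its inertial term is clipped to a fraction of the gradient step.

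These fixed-parameter analyses all make the steps square summable, and so they all lead to the exponent 2. This could be a limitation of the technique. With more inertia, more memory or larger steps, a method might have no such Lyapunov function and still converge, at a slower rate. We show that this does not happen for a large class of methods applied to

$$\min\ F(x):=f_1(x)+\dots+f_N(x)\quad\text{s.t. } x\in\mathbb M, \tag{2}$$

where each $f_j$ has a Lipschitz gradient. When $\mathcal C$ is the identity, (2) contains problem (1) under the assumption on $\mathcal B$ made in [1]; see Section 2.2.

The closest earlier work concerns convex problems. Lyapunov functions of a prescribed form can be found by semidefinite programming [12,13,14], but the failure of such a search does not show that the method fails. Goujaud, Dieuleveut and Taylor [15,16] disprove convergence by constructing cycles, and we use their idea of building cycles from roots of unity. They ask in [17] what the heavy-ball method does when neither a Lyapunov function nor a cycle is found. Kharitenko and Scherer [18] proved that the O'Shea–Zames–Falb test is exact for the robust stability of a stable linear system with one gradient nonlinearity, if all dimensions are allowed. That setting corresponds to strongly convex problems.

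Problem (2) raises two further difficulties. Trajectories can drift along almost flat directions, so there is no stability margin at frequency zero. In addition, the inequalities that describe the projection have no slack. We handle both by adding a small drift to a limiting trajectory and bending the drift into a large circle.

The contributions are as follows.

- For methods that call each oracle once per iteration and satisfy Assumption 1, qualitative convergence on the whole problem class implies $O(\epsilon^{-2})$ complexity (Theorem 6). The constants do not depend on the dimension or the manifold.
- Every such convergent method has a finite-memory Lyapunov function. If trajectories are bounded and the method is not convergent, it has a nonstationary periodic trajectory on a closed curve.
- Every such convergent method tolerates small clipped perturbations. Its bound therefore extends to Riemannian gradient steps with clipped inertia, provided that the steps are short (Corollary 8).
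- For nonsmooth $\mathcal B$ and nonlinear $\mathcal C$ we prove a partial converse. On classes closed under products, a blockwise method that converges under clipped perturbations has square-summable steps along bounded runs (Proposition 10).

Section 2 collects preliminaries. Section 3 describes the methods and proves the main theorem. Section 4 gives applications, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

Throughout, $H$ is a Euclidean space of arbitrary dimension, and real matrices act blockwise on $H^n$. A *quadratic form* is an expression $\sum_{a,b}Q_{ab}\langle v_a,v_b\rangle$ with real coefficients. It is defined on every real Hilbert space, is additive over orthogonal sums, and is linear in the Gram matrix of its arguments. We identify $\mathbb C$ with $\mathbb R^2$ through $\langle a,b\rangle=\operatorname{Re}(a\bar b)$.

### 2.2 Smooth functions and interpolation

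For $m\le 0<L$, let $\mathfrak F[m,L]$ be the set of functions $f$ for which $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex.

The implicit Lipschitz subgradient property of a finite convex $\mathcal B$ compares gradients of its Moreau envelope at arbitrary proximal preimages of two points $y,y'$. These gradients range over all of $\partial\mathcal B(y)$ and $\partial\mathcal B(y')$. The property therefore says that $\mathcal B\in\mathfrak F[0,L_{\mathcal B}]$.

We compare two triples $(u,g,f)$ and $(u',g',f')$ through the inequality

$$\big|f'-f-\tfrac12\langle g+g',u'-u\rangle\big|\le\sigma(u'-u,\,g'-g). \tag{3}$$

**Lemma 1** [19]. *A finite set of triples consists of points, gradients and values of some $f\in\mathfrak F[m,L]$ if and only if every pair satisfies (3) with*

$$\sigma(u,g)=\frac{\langle g-mu,\,Lu-g\rangle}{2(L-m)}=\frac{L-m}{8}\|u\|^2-\frac{\|g-\frac{L+m}2u\|^2}{2(L-m)}. \tag{4}$$

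This is the smooth convex interpolation theorem applied to $f-\frac m2\|\cdot\|^2$.

### 2.3 Preliminaries on submanifolds

All manifolds are smooth, compact and embedded. We write $\Pi_{\mathbb M}(p)$ for the set of points of $\mathbb M$ nearest to $p$, and $\mathbf{Proj}_x$ for the orthogonal projection onto $\mathcal T_x\mathbb M$.

Let $t>0$. If $u\in\Pi_{\mathbb M}(u+tg)$, then $\mathbf{Proj}_ug=0$. Expanding the squares shows that the two inequalities

$$\|tg\|\le\|u+tg-u'\|,\qquad \|tg'\|\le\|u'+tg'-u\|$$

are together equivalent to (3) with $f=f'=0$ and

$$\sigma(u,g)=\tfrac12\langle g+u/t,\,u\rangle. \tag{5}$$

## 3 Fixed-parameter splitting methods

Fix intervals $I_1,\dots,I_N$ of allowed curvatures, possibly unbounded. The interval $I_1$ is open and contains $0$. Every other $I_j$ is either of this type or of the form $[0,\bar L_j)$, which describes convex terms.

A *box* $J$ is a choice of intervals $[m_j,L_j]\subset I_j$ with $m_j\le0<L_j$. Let $\mathcal P(J)$ be the class of problems (2) with $f_j\in\mathfrak F[m_j,L_j]$, in any dimension and with any $\mathbb M$. Let $\mathcal P$ be the union of these classes, and write $F_*=\min_{\mathbb M}F$.

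### 3.1 Description of the methods

The state is $w=(u_0,g_0,\dots,u_N,g_N,\xi_1,\dots,\xi_\ell)\in H^n$, and $x:=u_0$. The registers $\xi_i$ may hold multipliers, averages or earlier iterates. We write $u_j(w)$ and $g_j(w)$ for the entries of a vector $w$.

Fix $t_0>0$ and $t_1,\dots,t_N\ge0$, with $1+t_jm>0$ for all $m\in I_j$. Below, a *combination* is a linear combination, with fixed real coefficients, of the entries of $w^k$ and the entries of $w^{k+1}$ already computed.

---

**Algorithm 1** Fixed-parameter splitting

**for** $k=0,1,\dots$ perform each of the following steps once, in a fixed order.

[$\mathbb M$-step] Form a combination $p_0$. Choose $x^{k+1}\in\Pi_{\mathbb M}(p_0)$ and set $g_0^{k+1}=(p_0-x^{k+1})/t_0$.

[$f_j$-steps] Form a combination $p_j$. Solve $u_j^{k+1}+t_jg_j^{k+1}=p_j$ with $g_j^{k+1}=\nabla f_j(u_j^{k+1})$.

[$\xi_i$-steps] Set $\xi_i^{k+1}$ equal to a combination.

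---

An $f_j$-step is a gradient evaluation if $t_j=0$ and a proximal step otherwise. The $N+1+\ell$ linear equations of an iteration read

$$E_0w^{k+1}+E_1w^k=0. \tag{6}$$

Put $E(z)=zE_0+E_1$.

**Assumption 1.**

(i) The map $w\mapsto(u,g)$ sends $\ker E(1)\subset\mathbb R^n$ bijectively onto $\{u_0=\dots=u_N,\ \sum_{j=0}^Ng_j=0\}$. We write $d(\theta,h)$ for the kernel vector with $u_j=\theta$ and $g_j=h_j$.

(ii) Let $|z|=1$, $z\ne1$ and $b\in\ker E(z)\subset\mathbb C^n$. If the entries of $b$ satisfy $g_0=\dots=g_N=0$, or satisfy $u_1=g_1=\dots=g_N=0$, then $b=0$.

(iii) If the scalar sequence $w+k\,d(1,0)$ satisfies (6), then $\sum_{j=0}^Ng_j(w)<0$.

Condition (i) says that fixed points encode the KKT conditions. Condition (ii) excludes undamped internal oscillations. Condition (iii) says that steady motion on a linear objective goes downhill. By (i) and (ii), $E(z)$ has full row rank on the unit circle. Hence the orthogonal projector $\mathsf P(z)$ onto $\ker E(z)$ is smooth there.

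**Definition 1.** A state is *admissible* if $x\in\Pi_{\mathbb M}(x+t_0g_0)$ and $g_j=\nabla f_j(u_j)$ for $j\ge1$. A sequence of admissible states is a *$\kappa$-clipped trajectory* if

$$\|E_0w^{k+1}+E_1w^k\|\le\kappa\|v^k\|,\qquad v^k:=w^{k+1}-w^k .$$

For $\kappa=0$ it is a *trajectory*, that is, a run of Algorithm 1 with any choice of nearest points. An admissible state is *$\epsilon$-stationary* if $\mathcal R(w)\le\epsilon$, where

$$\mathcal R(w)^2=\Big\|\mathbf{Proj}_x\sum_{j\ge1}g_j\Big\|^2+\sum_{j\ge1}\|u_j-x\|^2 .$$

### 3.2 Convergence analysis

Assumption 1 holds throughout this subsection. Given a box, let $\sigma_j(v)$ be the form (4) for $[m_j,L_j]$, evaluated at $(u_j(v),g_j(v))$. Let $\sigma_0$ be the form (5) with $t=t_0$, and put $f_0=0$. Define

$$\mathcal L(w)=\sum_{j=0}^N\big[f_j(u_j)+\langle g_j,x-u_j\rangle\big],$$

$$a_j^k=f_j(u_j^{k+1})-f_j(u_j^k)-\tfrac12\langle g_j^k+g_j^{k+1},u_j^{k+1}-u_j^k\rangle,$$

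$$S_j(v^0,\dots,v^{\tau-1})=\tfrac12\sum_{0\le l<i<\tau}\big[\langle g_j(v^l),u_j(v^i)\rangle-\langle g_j(v^i),u_j(v^l)\rangle\big].$$

The first lemma expresses what we need in terms of increments.

**Lemma 2.** *There is a quadratic form $q$, depending only on the method, with $q(d(1,0))<0$ and the following property. For each box $J$ there is a constant $C$ such that, for $\kappa\le1$, every $\kappa$-clipped trajectory of a problem in $\mathcal P(J)$ satisfies*

$$\mathcal R(w^k)\le C\|v^k\|,\qquad|\mathcal L(w^k)-F(x^k)|\le C\|v^k\|^2, \tag{7}$$

$$\Big|\mathcal L(w^{k+1})-\mathcal L(w^k)-\sum_ja_j^k-q(v^k)\Big|\le C\kappa\|v^k\|^2, \tag{8}$$

*and, for $0\le j\le N$ and $\tau\ge1$,*

$$\Big|\sum_{i=k}^{k+\tau-1}a_j^i+S_j(v^k,\dots,v^{k+\tau-1})\Big|\le\sigma_j(v^k+\dots+v^{k+\tau-1}). \tag{9}$$

PROOF. The linear forms $\sum_jg_j$ and $u_0-u_j$ vanish on $\ker E(1)$, so they are linear functions of $E(1)w$. Let $e^k=E_0w^{k+1}+E_1w^k$. Then $E(1)w^k=e^k-E_0v^k$. Together with $\mathbf{Proj}_xg_0=0$ and the smoothness of the $f_j$, this gives (7).

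Let $\bar w=(w^k+w^{k+1})/2$. The midpoint product rule gives

$$\mathcal L(w^{k+1})-\mathcal L(w^k)=\sum_ja_j^k+\Big\langle\sum_jg_j(\bar w),u_0(v^k)\Big\rangle+\sum_j\big\langle g_j(v^k),u_0(\bar w)-u_j(\bar w)\big\rangle. \tag{10}$$

We have $E(1)\bar w=\frac12(E_1-E_0)v^k+e^k$. Thus the last two terms of (10) equal a fixed quadratic form $q(v^k)$ plus $O(\|e^k\|\|v^k\|)$, which proves (8). Since $E(1)$ is onto, a sequence as in Assumption 1(iii) exists, and for it $q(d(1,0))=\sum_jg_j(w)<0$.

Finally, the expression inside the absolute value in (9) equals the one in (3) for the iterates $k$ and $k+\tau$. So (9) follows from Lemma 1 and Section 2.3. ■

Both identities used in this proof are algebraic. They remain true if the values $f_j(u_j^k)$ are replaced by arbitrary numbers.

We next describe the obstruction to a Lyapunov function.

**Definition 2.** A *pattern* consists of numbers $a_0,\dots,a_N$ and a sequence $(v^k)_{k\in\mathbb Z}$ of $n$-tuples in a real Hilbert space, with shift-invariant Gram matrices, such that

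$$E_0v^{k+1}+E_1v^k=0,\qquad\sum_ja_j+q(v^0)=0 .$$

Its *margins* for a box $J$ are the numbers

$$\sigma_j(v^0+\dots+v^{\tau-1})-\big|\tau a_j+S_j(v^0,\dots,v^{\tau-1})\big|,\qquad 0\le j\le N,\ \tau\ge1 .$$

It is *$J$-feasible* if $v^0\ne0$ and all margins are nonnegative.

**Lemma 3.** *Suppose that there is no $J$-feasible pattern. Then there are $r\ge1$, $c>0$, $\kappa\in(0,1]$, a quadratic form $Q$ and real numbers $\beta_{ji}$ such that*

$$V^k=c\,\mathcal L(w^k)+Q(v^k,\dots,v^{k+r-1})+\sum_{j=0}^N\sum_{i=0}^{r-1}\beta_{ji}\,a_j^{k+i} \tag{11}$$

*satisfies $V^{k+1}\le V^k-\|v^k\|^2$ along every $\kappa$-clipped trajectory of every problem in $\mathcal P(J)$.*

PROOF. Fix $r$. Consider pairs $(X,a)$, where $X\succeq0$ is the Gram matrix of a window $v^0,\dots,v^r$ and $a=(a_j^i)_{0\le i\le r}$. Let $\mathcal K_r$ be the closed convex cone of pairs that satisfy (9) on every subinterval of the window. Its slice $\{\operatorname{tr}X=1\}$ is compact, because $|a_j^i|\le\sigma_j(v^i)$.

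Let the superscripts $-$ and $+$ denote restriction to the indices $0,\dots,r-1$ and $1,\dots,r$. The map

$$\Lambda(X,a)=\Big(X^+-X^-,\ \ a^+-a^-,\ \ \sum_{i<r}\|E_0v^{i+1}+E_1v^i\|^2,\ \ \sum_ja_j^0+q(v^0)\Big)$$

is linear.

Suppose that $\Lambda$ has a zero on the slice for every $r$. At such a zero, $X$ is block Toeplitz and $a_j^i$ does not depend on $i$. Rescale so that $\|v^0\|=1$, which bounds all entries uniformly in $r$. A diagonal subsequence converges to a positive semidefinite block Toeplitz kernel on $\mathbb Z$. This kernel consists of the Gram matrices of a sequence in a Hilbert space. We obtain a $J$-feasible pattern, contrary to the hypothesis.

So for some $r$, the compact convex image of the slice misses $0$. Strict separation gives a linear functional $Y$ with

$$Y(\Lambda(X,a))\le-2\operatorname{tr}X\quad\text{on }\mathcal K_r. \tag{12}$$

The four components of $Y$ define $Q$, the $\beta_{ji}$, a number $c'$, and $c$. The constant window $v^i=d(1,0)$ with $a=0$ lies in $\mathcal K_r$, since $m_j\le0<L_j$. For this window, (12) gives $c\,q(d(1,0))<0$. Hence $c>0$.

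By (9), every window of a $\kappa$-clipped trajectory lies in $\mathcal K_r$. The third component of $\Lambda$ is then at most $4\kappa^2\operatorname{tr}X$. From (8) and (12),

$$V^{k+1}-V^k\le(-2+4|c'|\kappa^2+cC\kappa)\operatorname{tr}X .$$

For small $\kappa$, the right side is at most $-\|v^k\|^2$. ■

We now turn patterns into periodic trajectories. A *rotation* is a sequence $v^k=z^kb$ with $z=e^{\mathrm i\omega}$ and $b\in\ker E(z)$. It is a *drift* if $z=1$ and $b$ is real. Put $\chi_j(b)=\operatorname{Im}\big(g_j(b)\overline{u_j(b)}\big)$. Direct summation gives

$$\sigma_j(v^0+\dots+v^{\tau-1})=\frac{\sin^2(\tau\omega/2)}{\sin^2(\omega/2)}\,\sigma_j(b),\qquad S_j(v^0,\dots,v^{\tau-1})=\frac{\tau\sin\omega-\sin\tau\omega}{2-2\cos\omega}\,\chi_j(b). \tag{13}$$

At $z=1$ these expressions extend continuously to $\tau^2\sigma_j(b)$ and $0$.

For $z\ne1$, the rotation is the sequence of increments of $w^k=z^kb/(z-1)$, which solves (6). If all function values are set to zero, then $a_j^k$ equals

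$$\bar a_j(z,b)=-\frac{\sin\omega}{2-2\cos\omega}\,\chi_j(b),\qquad\text{and}\qquad\sum_j\bar a_j(z,b)+q(b)=0. \tag{14}$$

The second identity is (10), because $\mathcal L$ is constant along this sequence.

A *cycle* of period $P$ is a nonzero finite orthogonal sum of such sequences $w^k$, with $z^P=1$ and $z\ne1$. It is *$J$-feasible* if, for every $j$, the triples $(u_j^k,g_j^k,0)$ satisfy (3) pairwise. Equivalently, its increments and the numbers $a_j=\sum\bar a_j(z,b)$ have nonnegative margins for $1\le\tau\le P/2$.

**Lemma 4.** *If there is a $J$-feasible pattern, then there is a $J'$-feasible cycle for some box $J'$, which can be chosen arbitrarily close to $J$.*

PROOF. If $I_j$ is open, move both ends of $[m_j,L_j]$ outward by the same small amount. Otherwise increase only $L_j$. This defines $J'$ and forms $\sigma_j'$, with $\sigma_0'=\sigma_0$. By (4), $\sigma_j'-\sigma_j$ is positive definite in $(u_j,g_j)$ in the first case, and is a positive multiple of $\|g_j\|^2$ in the second.

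By the matrix Herglotz theorem, the Gram matrix of the pattern at lag $i$ is $\int z^iG(z)\,d\nu_0(z)$. Here $\nu_0$ is a finite measure on the unit circle, and $G(z)\succeq0$ has trace one. The recursion gives $E(z)G(z)=0$ almost everywhere. Using the columns of $G(z)^{1/2}$, we can write the Gram matrices as a mixture of those of rotations. The mixing measure $\nu$ is finite and lives on the compact set

$$\mathcal W=\{(z,b):|z|=1,\ b\in\ker E(z),\ \|b\|\le1\}.$$

*Step 1: the periodic case.* Suppose that for every $j\ge1$ there is $\tau_j$ with $(\sigma_j'-\sigma_j)(v^0+\dots+v^{\tau_j-1})=0$. Let $P=\prod_j\tau_j$. By shift invariance, the entries $u_1,g_1,\dots,g_N$ of $v^0+\dots+v^{P-1}$ vanish.

By Assumption 1(i) and (ii), $\nu$-almost every $(z,b)$ with $b\ne0$ then satisfies $1+z+\dots+z^{P-1}=0$. So the pattern has the Gram matrices of the increments of a cycle. The margin at $\tau=P$ forces $Pa_j=-S_j(v^0,\dots,v^{P-1})$. By (13) and (14), this means that $a_j=\sum\bar a_j(z,b)$. Hence the cycle is feasible.

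From now on we may assume that some $j_*\ge1$ satisfies

$$(\sigma'_{j_*}-\sigma_{j_*})(v^0+\dots+v^{\tau-1})>0\quad\text{for all }\tau\ge1. \tag{15}$$

*Step 2: adding a drift.* Let $d=d(1,h)$, where $h_1=-N\eta$ and $h_j=\eta$ for $j\ne1$. For small $\eta>0$ we have $\sigma_j'(d)>0$ for all $j$, including $j=0$. Add the drift $sd$ in a new orthogonal coordinate, and subtract $s^2q(d)$ from $a_{j_*}$. The result is again a pattern.

For $j\ne j_*$, its margins for $J'$ are at least $s^2\tau^2\sigma_j'(d)$. For $j_*$, they are at least the left side of (15) plus

$$s^2\tau^2\sigma_{j_*}'(d)-s^2\tau|q(d)|.$$

For $\tau\ge2|q(d)|/\sigma'_{j_*}(d)$, this expression is at least $\frac12s^2\tau^2\sigma'_{j_*}(d)$. The finitely many smaller $\tau$ are covered by (15) when $s>0$ is small. Thus there is $\mu>0$ such that every margin is at least $2\mu\tau^2$.

*Step 3: finitely many frequencies.* Divide the two expressions in (13) by $\tau^2$. The resulting functions are continuous on $\mathcal W$ and bounded uniformly in $\tau$. For each $\delta>0$, they tend to zero uniformly on $\{|z-1|\ge\delta\}$ as $\tau\to\infty$. We keep the added drift and treat $\nu$ in three parts.

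- On $z=1$, the matrix $\int\operatorname{Re}(bb^*)\,d\nu$ is positive semidefinite with range in $\ker E(1)$. This part is therefore a finite sum of drifts.
- We discard the part on $0<|z-1|<\delta$. Its mass tends to zero with $\delta$.
- We approximate the remaining part weakly by a finitely supported measure of the same mass, whose frequencies are roots of unity with $|z-1|\ge\delta/2$. This is possible because $\mathsf P(z)$ is continuous.

By the properties just listed, these changes alter the margins by $o(1)\tau^2$, uniformly in $\tau$. They alter $q(v^0)$ by $o(1)$, which we compensate in $a_0$.

We obtain a pattern with margins at least $\mu\tau^2$. It consists of drifts $d_1=sd,d_2,\dots,d_p$ and a *periodic part*, made of finitely many rotations at roots of unity other than $1$.

*Step 4: bending the drifts.* For the periodic part, let $\bar a_j$ be the sum of the numbers in (14). Let $A_{j\tau}$ be its value of $\tau\bar a_j+S_j$, and let $B_{j\tau}$ be its value of $\sigma'_j(v^0+\dots+v^{\tau-1})$. Both are bounded in $\tau$.

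Put $\theta_j=a_j-\bar a_j$ and $\gamma_j=\sum_l\sigma_j'(d_l)$. Then

$$|A_{j\tau}+\tau\theta_j|+\mu\tau^2\le B_{j\tau}+\tau^2\gamma_j,\qquad\sum_j\theta_j=-\sum_lq(d_l). \tag{16}$$

Letting $\tau\to\infty$ shows that $\gamma_j\ge\mu$.

For a real vector $h'$ with $\sum_jh_j'=0$, define

$$b_1(\omega)=\mathsf P(e^{\mathrm i\omega})\big(d_1+\mathrm i\omega\,d(0,h')\big),\qquad b_l(\omega)=\mathsf P(e^{\mathrm i\omega})d_l\quad(l\ge2).$$

Each function $\chi_j(b_l(\omega))$ is smooth and vanishes at $\omega=0$. Hence

$$\theta_j(\omega):=\sum_l\bar a_j(e^{\mathrm i\omega},b_l(\omega))$$

has a limit as $\omega\to0$. By (14), these limits sum to $-\sum_lq(d_l)$. The term containing $h'$ changes the $j$-th limit by $-sh_j'$. By the equality in (16), we can therefore choose $h'$ so that $\theta_j(\omega)\to\theta_j$ for every $j$. Also $\gamma_j(\omega):=\sum_l\sigma'_j(b_l(\omega))\to\gamma_j$.

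Let $P$ be a large multiple of the period of the periodic part, and put $\omega=2\pi/P$. Replace each drift $d_l$ by the rotation $(e^{\mathrm i\omega},b_l(\omega))$. By (13) and (14), the resulting cycle is $J'$-feasible if

$$\Big|A_{j\tau}+\theta_j(\omega)\frac{\sin\tau\omega}{\sin\omega}\Big|\le B_{j\tau}+\gamma_j(\omega)\frac{\sin^2(\tau\omega/2)}{\sin^2(\omega/2)},\qquad1\le\tau\le P/2. \tag{17}$$

In this range, the first ratio has modulus at most $\tau$, and the second is at least $4\tau^2/\pi^2$. So there is $\tau_*$, independent of large $P$, such that (17) holds for $\tau\ge\tau_*$. For each $\tau<\tau_*$, it follows from (16) once $P$ is large enough. ■

**Lemma 5.** *Suppose that there is a $J'$-feasible cycle for some box $J'$. Then some problem in $\mathcal P$, with $\mathbb M$ a closed curve, has a periodic trajectory with $\min_k\mathcal R(w^k)>0$.*

PROOF. Let the cycle lie in $H^n$. We extend it to $(H\oplus\mathbb C)^n$.

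If $u_j^0\ne x^0$ for some $j$, then $\|u_j^k-x^k\|$ is a positive constant. In this case we take the new component to be zero.

Otherwise $u_j^k=x^k$ for all $j$ and $k$. Let $P_0$ be the least period of $x^k$. By Lemma 1, $g_1^k,\dots,g_N^k$ have period $P_0$. By Assumption 1(ii), so does the whole cycle, and hence $P_0\ge2$. For $0<\tau<P_0$, the distance $\|x^{k+\tau}-x^k\|$ is positive and independent of $k$. A further small enlargement of $[m_1,L_1]$ therefore makes (3) strict for $j=1$ at these lags.

Let $z=e^{2\pi\mathrm i/P_0}$. By Assumption 1(ii), the map $b\mapsto(g_0,\dots,g_N)$ is a bijection from $\ker E(z)$ onto $\mathbb C^{N+1}$. Choose $b$ with $g_1$ small and nonzero and all other $g_j$ zero. Take $z^kb/(z-1)$ as the new component. For $j=1$, (3) persists by strictness. For $j\ne1$, the new component adds zero to the left side of (3) and a nonnegative number to the right side.

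In both cases, Lemma 1 provides functions $f_1,\dots,f_N$ for the extended cycle.

It remains to construct $\mathbb M$. Through each distinct point $x^k$, draw a line with direction in the new factor $\mathbb C$. In the second case, take this direction to be the new component of $g_1^k$. The lines are disjoint, because their $H$-components differ.

The new component of $g_0^k$ is zero. By Section 2.3, applied to the original cycle, no point of these lines is closer to $x^k+t_0g_0^k$ than $x^k$ is. Cut the lines outside a large ball and join their ends, outside that ball, into one smooth embedded closed curve $\mathbb M$. This is possible because the dimension is at least four.

The extended cycle is now a trajectory. Its residual is bounded below by $\|u_j^k-x^k\|$ in the first case, and by the norm of the new component of $g_1^k$ in the second. ■

**Theorem 6.** *Under Assumption 1, the following statements are equivalent.*

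*(a) For every problem in $\mathcal P$, every trajectory is bounded and satisfies $\inf_k\mathcal R(w^k)=0$.*

*(b) For every problem in $\mathcal P$, every trajectory is bounded. Moreover, no problem in $\mathcal P$ on a closed curve has a periodic trajectory with $\min_k\mathcal R(w^k)>0$.*

*(c) For every box $J$ there are $\kappa\in(0,1]$ and a function (11), with $c>0$, such that*

$$cF_*\le V^{k+1}\le V^k-\|v^k\|^2$$

*along every $\kappa$-clipped trajectory of every problem in $\mathcal P(J)$.*

*(d) For every box $J$ there are $\kappa\in(0,1]$, $r$ and $K$, depending only on the method and on $J$, such that*

$$\sum_{k=0}^\infty\big(\|v^k\|^2+\mathcal R(w^k)^2\big)\le K\Delta,\qquad\Delta:=F(x^0)-F_*+\sum_{k<r}\|v^k\|^2, \tag{18}$$

*along every $\kappa$-clipped trajectory of every problem in $\mathcal P(J)$. In particular, an $\epsilon$-stationary solution is reached within $K\Delta/\epsilon^2$ iterations.*

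PROOF. Clearly (a) implies (b).

Assume (b) and fix $J$. By Lemmas 4 and 5, there is no $J$-feasible pattern. Lemma 3 then gives $V$ and the descent inequality.

For the lower bound, take a $\kappa$-clipped trajectory and an index $k$. Keep $w^0,\dots,w^{k+r}$ and continue with exact iterations. The new sequence is $\kappa$-clipped and has the same $V^k$. It is bounded by (b), so $V$ is bounded below along it, and $v^l\to0$. By (7) and (9), $V^l-cF(x^l)\to0$. Since $V$ is nonincreasing, $V^k\ge cF_*$. This proves (c).

Assume (c). Summation gives $\sum_k\|v^k\|^2\le V^0-cF_*$. By (7) and (9), the right side is at most a constant times $\Delta$. The first bound in (7) then gives (d).

Assume (d). Then $\mathcal R(w^k)\to0$ and $E(1)w^k\to0$ along every trajectory. Since $\mathbb M$ is compact, all $u_j^k$ are bounded. Hence $g_1^k,\dots,g_N^k$ are bounded, and so is $g_0^k$, because $\sum_jg_j^k\to0$. By Assumption 1(i), the map $w\mapsto(u,g,E(1)w)$ is injective, so $w^k$ is bounded. This proves (a). ■

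**Remark 7.** (i) On exact trajectories, the first $r$ steps in $\Delta$ are controlled by the initial state. Solve $E_0v^k=-E(1)w^k$ row by row, using $\|x^{k+1}-x^k\|\le2\|p_0-x^k\|$. This gives $\|v^k\|\le C(\|E(1)w^k\|+\|g_0^k\|)$. By induction, $\sum_{k<r}\|v^k\|^2\le C'(\|E(1)w^0\|^2+\|g_0^0\|^2)$, where $C'$ depends only on the method and the box.

(ii) For fixed $J$ and $r$, deciding whether $\Lambda$ vanishes somewhere on the slice of $\mathcal K_r$ is a semidefinite feasibility problem. The proof shows that this hierarchy of tests is complete. If (a) holds, then for each box the test produces a Lyapunov function at some finite $r$.

(iii) Suppose that the constraint is replaced by a closed proper convex function $f_0$, and the projection by its proximal map. Lemmas 3 and 4 hold unchanged with $\sigma_0(u,g)=\frac12\langle g,u\rangle$. So in this Euclidean setting too, either (11) decreases on the box $J$, or a nonconstant periodic trajectory exists for boxes arbitrarily close to $J$.

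## 4 Applications

### 4.1 Inertial ADMM and Riemannian gradient steps

Let $\mathcal C$ be the identity. A projected version of the method of [1], with constant inertia $\varphi$, is

$$\begin{cases}x^{k+1}\in\Pi_{\mathbb M}\big(x^k+\varphi(x^k-x^{k-1})-\alpha[\nabla\mathcal A(x^k)+\lambda^k+\rho(x^k-y^k)]\big),\\ y^{k+1}=\operatorname{argmin}_y\big\{\mathcal B(y)-\langle\lambda^k,y\rangle+\frac\rho2\|x^{k+1}-y\|^2+\frac\gamma2\|y-\hat y^k\|^2\big\},\\ \lambda^{k+1}=\lambda^k+\rho(x^{k+1}-y^{k+1}),\\ \hat y^{k+1}=(1-\psi)\hat y^k+\psi y^{k+1},\end{cases} \tag{19}$$

where $\alpha,\rho,\gamma>0$, $|\varphi|<1$ and $0<\psi<2$. This is Algorithm 1 with $u_0=u_1=x$, $u_2=y$ and $(t_0,t_1,t_2)=(\alpha,0,1/(\rho+\gamma))$.

Assumption 1(i) is immediate. In (iii), the sum equals $-(1-\varphi)/\alpha-\gamma/\psi$. For (ii), a kernel vector satisfies

$$g_2=\frac{\rho z}{z-1}(x-y)-\frac{\gamma(z-1)}{z-1+\psi}\,y .$$

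Both fractions have positive real part. So $x=g_1=g_2=0$ forces $y=0$, and then the whole vector vanishes. The other half of (ii) holds whenever

$$(z-\varphi)\big[\rho z(z-1+\psi)+\gamma(z-1)^2\big]+\alpha\rho\gamma z(2z-1)$$

has no root on the unit circle. This is true for small $\alpha$, since at $\alpha=0$ all roots lie in the open unit disc.

The tolerance to clipped perturbations lets us replace the projection by a retraction $\mathbf{Re}$.

**Corollary 8.** *Let Assumption 1 and statement (a) hold. Fix a box $J$, the number $\kappa$ from (d), a manifold $\mathbb M$ and a retraction. Replace the $\mathbb M$-step by*

$$x^{k+1}=\mathbf{Re}_{x^k}(\zeta^k+\iota^k),\qquad g_0^{k+1}=t_0^{-1}(I-\mathbf{Proj}_{x^{k+1}})(p_0-x^{k+1}),$$

*where $\zeta^k=\mathbf{Proj}_{x^k}(p_0-x^k)$ and $\iota^k$ is any tangent vector with $\|\iota^k\|\le\frac\kappa4\|\zeta^k\|$. There is $\delta>0$ such that, for problems in $\mathcal P(J)$ on $\mathbb M$, (18) holds for every run from an admissible state in which $\|p_0-x^k\|\le\delta$ for all $k$.*

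PROOF. By compactness, $x^{k+1}=x^k+\zeta^k+\iota^k+O(\|\zeta^k\|^2)$. For small $\delta$ this gives $\|\zeta^k\|\le2\|v^k\|$.

The only error in (6) is $\mathbf{Proj}_{x^{k+1}}(p_0-x^{k+1})$, up to sign. The vector $p_0-x^k-\zeta^k$ is normal at $x^k$, and $\mathbf{Proj}_x$ is Lipschitz in $x$. So the error has norm at most $(\frac\kappa4+O(\delta))\|\zeta^k\|$, which is at most $\kappa\|v^k\|$ for small $\delta$.

Moreover, $t_0g_0^{k+1}$ is a normal vector of length $O(\delta)$. By the tubular neighbourhood theorem, the new state is admissible. The run is therefore a $\kappa$-clipped trajectory. ■

For (19) with $\varphi=0$, this covers the $x$-update of [1] with any vector transport, provided that the clipping constant is at most $\kappa/4$ and the steps are short.

### 4.2 Nonsmooth terms

Theorem 6 assumes Lipschitz gradients. The next result shows that this assumption excludes no convergent case for methods that raise the multiplier in the usual direction. Such methods cannot converge for all convex $\mathcal B$ and all manifolds. Nonconvergent examples for exact ADMM appear in [10].

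**Corollary 9.** *Let $N=2$, let $I_2=[0,\infty)$, and let Assumption 1 hold. Suppose that $q(d')>0$ for $d'=d(0,(-1,0,1))$. Then, however small $I_1$ is, some problem in $\mathcal P$ has a periodic trajectory with $\min_k\mathcal R(w^k)>0$.*

For (19), identity (10) gives $q(d')=1/\rho$.

PROOF. Fix $m_1<0<L_1$ in $I_1$, and let $d=d(1,(\eta,-2\eta,\eta))$. For small $\eta>0$ we have $q(d)<0$, $\sigma_0(d)>0$ and $\sigma_1(d)>0$. Choose $s$ with $q(d)+s^2q(d')=0$.

The orthogonal sum of the drifts $d$ and $sd'$, with $a=0$, is a pattern. Its margins for $j=0,1$ are positive. For $j=2$ they equal $\frac{\tau^2}2\big(\eta-(\eta^2+s^2)/L_2\big)$, which is positive for large $L_2$. Now apply Lemmas 4 and 5. ■

Fixed parameters can still work for special pairs $(\mathbb M,\mathcal B)$ [9,10]. For nonsmooth classes we have a converse under a stronger hypothesis, namely convergence under clipped perturbations. It allows any $\mathcal B$, nonlinear $\mathcal C$, retractions and vector transports.

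**Proposition 10.** *Let a class of problems (1) contain all finite separable powers of its members. Let a method be given by a state map $\Phi$ that acts blockwise on such powers. Suppose that there is $\kappa>0$ such that, on every problem of the class, every sequence of states with*

$$\|w^{k+1}-\Phi(w^k)\|\le\kappa\|\Phi(w^k)-w^k\|$$

*satisfies $\inf_k\|\Phi(w^k)-w^k\|=0$. Then every exact run satisfies*

$$\sum_{k<T}\|w^{k+1}-w^k\|^2\le\kappa^{-2}\|w^T-w^0\|^2\qquad\text{for all }T .$$

*Hence, on a bounded run, any residual dominated by a constant times the step falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations.*

PROOF. On the $T$-th power of the problem, let $W^k$ be the $k$-th cyclic shift of $(w^0,\dots,w^{T-1})$. For every $k$,

$$\|\Phi(W^k)-W^k\|^2=\sum_{i<T}\|w^{i+1}-w^i\|^2,\qquad\|W^{k+1}-\Phi(W^k)\|=\|w^T-w^0\| .$$

If the claimed inequality failed, $(W^k)$ would contradict the hypothesis. ■

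## 5 Conclusion

For the methods of Algorithm 1 under Assumption 1, convergence on the class $\mathcal P$ is equivalent to a finite-memory Lyapunov function and to the bound (18). Thus the three features of the analysis in [1], with a longer memory allowed in the Lyapunov function, are shared by every convergent method of this class.

The theorem concerns all dimensions and manifolds at once, and it gives no explicit bound on $r$ or $K$. It does not cover several calls to the same oracle in one iteration. It also remains open whether, for a fixed family of manifolds with nonsmooth $\mathcal B$ or nonlinear $\mathcal C$, exact convergence alone implies the $O(\epsilon^{-2})$ bound.
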